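# A Characterisation of Iterable Open Games with Finitely Many Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite iteration of an open game is defined against arbitrary utility functions, but it need not have any equilibria. We determine exactly when existence of equilibria is compositional, for deterministic, state-free open games with trivial coutility and a finite set of utilities. The answer is a condition on a single round, which we call *promptness*. Among classes of games that have an equilibrium against every utility function, the prompt games form the largest one that contains the utility-maximising players and is closed under conditioned sequential composition and infinite iteration. No continuity or measurability is assumed. For a single game that also has finitely many moves, we show that it is decidable whether its iteration has an equilibrium against every utility function.

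## 1. Introduction

Compositional game theory (Ghani et al., 2018a) describes the equilibria of a large game in terms of the equilibria of its parts. If the parts always have equilibria, does the whole? For finitely many rounds the answer is yes, by backward induction. For infinitely many it is no. Consider a player who receives 1 if she ever stops and 0 otherwise, and who stops exactly when stopping is strictly better than going on. In equilibrium she must eventually stop in every subgame. But then stopping is never strictly better, so she never stops.

Ghani et al. (2018b) construct the infinite iteration $G_\omega$ of an open game $G$ as a final coalgebra. Their construction allows any notion of equilibrium in $G$ and any utility function on infinite plays, and it does not address whether equilibria exist. At this level of generality there is no continuity with which to pass to a limit, and there are no preferences with which to design punishments. This paper solves the existence problem in their setting when the set of utilities is finite. Call a game *solvable* if it has an equilibrium against every utility function.

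- We give a one-round condition, *promptness*, and prove that every game built from prompt games by conditioned sequential composition and infinite iteration is prompt, and hence solvable. Iterations may be nested and sets of moves may be infinite.
- The condition is exact. If $G$ is not prompt, then alternating $G$ forever with ordinary maximising players gives an unsolvable game. So there is a largest class of solvable games that contains the maximisers and is closed under both operations, and it consists of the prompt games (Theorem 15).
- Games given by attainable quantifiers, and solvable games whose equilibria are pure Nash equilibria, are prompt. Thus infinite games of attainable quantifiers with finitely many outcomes always have optimal strategies. Also, repeating a Nash-solvable game form with finitely many players yields pure subgame-perfect $\varepsilon$-equilibria for bounded lower semicontinuous payoffs (Corollaries 16 and 17).
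- Without the maximisers, $G_\omega$ can be solvable although $G$ is not prompt. When $G$ has finitely many moves, we show that solvability of $G_\omega$ need only be tested on $\omega$-regular utility functions, and that it is decidable (Theorem 20).

**Related Work.** Coinductive equilibria were studied by Lescanne and Perrinel (2012) and Abramsky and Winschel (2017). For maximisers who move in turn, they are the weak subgame-perfect equilibria of Brihaye et al. (2015). The closest result to ours is that these exist in games of length $\omega$ with finitely many outcomes. This is implicit in Flesch et al. (2010) and explicit in Bruyère et al. (2021). We borrow their transfinite elimination of outcomes. Their proofs that some outcome survives use the players' preference orders, and we replace that step by a reduction to a game with fewer utilities.

Escardó and Oliva (2011) introduced games in which quantifiers replace preferences, and solved infinite ones under a continuity assumption. Bordais et al. (2021) characterise the local interactions that guarantee determinacy of two-player win/lose concurrent games, and our main theorem has a similar local-to-global form. Yin (2026) obtains mixed Nash $\varepsilon$-equilibria for bounded Borel payoffs, with no incentive requirement in subgames.

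**Structure of the paper.** Section 2 recalls iterated open games. Section 3 defines promptness and shows that it is necessary. Section 4 proves an existence theorem for game trees, from which Section 5 derives the main theorem and its consequences. Section 6 treats the iteration of a single game, and Section 7 concludes.

## 2. Preliminaries

We work in ZFC and fix a finite non-empty set $R$ of utilities. As in Ghani et al. (2018b), our open games have type $(\mathbf 1,R)\to(Y,R)$ and return their utility unchanged as coutility. They amount to the following data.

**Definition 1.** A *game* $G$ consists of a non-empty set $Y$ of moves, a set $\Sigma$ of strategies, a play function $P:\Sigma\to Y$ and an equilibrium function $E:(Y\to R)\to\mathcal P\Sigma$. Its set of *equilibrium moves* against $q:Y\to R$ is
$$e_G(q)=\{P\sigma\mid\sigma\in E\,q\}.$$
The game is *solvable* if $E\,q\neq\emptyset$ for every $q$.

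**Definition 2** (Ghani et al., 2018b). The *conditioned composite* $G;H$, written $(Y\to H)\circ G$ there, has moves $Y_G\times Y_H$ and strategies $(\sigma,f)\in\Sigma_G\times(Y_G\to\Sigma_H)$. It plays $(P_G\sigma,P_H(f(P_G\sigma)))$. We have $(\sigma,f)\in E\,k$ iff
$$\sigma\in E_G(\lambda y.\,k(y,P_H(fy)))\quad\text{and}\quad fy\in E_H(k(y,-))\ \text{ for all }y.$$

The *iteration* $G_\omega$ has moves $Y^\omega$ and strategies $\sigma:Y^*\to\Sigma$. For $h\in Y^*$, let $\pi_\sigma(h)$ be the stream that begins with $h$ and from then on follows each prefix $g$ by $P(\sigma g)$. The game plays $\pi_\sigma(\epsilon)$, where $\epsilon$ is the empty word. We have $\sigma\in E\,k$ iff
$$\sigma h\in E_G(\lambda y.\,k(\pi_\sigma(hy)))\quad\text{for all }h\in Y^*.\tag{1}$$

The original definition takes the greatest predicate $E$ such that $\sigma\in E\,k$ implies both the instance $h=\epsilon$ of (1) and $\sigma(y-)\in E(k(y-))$ for all $y$. The two agree: the predicate (1) has this property, and any predicate with this property implies (1) by induction on $h$.

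For a linear order $\prec$ on $R$, the *maximiser* $M_\prec$ has $Y=\Sigma=\{\mathsf{stop},\mathsf{go}\}$ and $P=\mathrm{id}$. Its equilibria against $q$ are all moves at which $q$ is $\prec$-greatest. We write $M$ for the conditioned composite of the finitely many maximisers, taken in some fixed order.

A utility function of finite range into an infinite set is covered by taking $R$ to be its range. Some such restriction is needed even for a single maximiser. Give her $n/(n+1)$ if she first stops in round $n\ge1$, and $0$ if she never stops. She must stop eventually in every subgame, and then waiting is always strictly better.

## 3. Prompt Games

The player of the introduction settles only for a strict gain. To detect this behaviour in an arbitrary game, we attach to each move a threshold and a default utility.

**Definition 3.** A *scheme* on $Y$ consists of a linear order $\le$ on $R$ and functions $d,t:Y\to R$ with $d(y)\le t(y)$ for all $y$. Given $v:Y\to R$, we say that $y$ *settles* if $v(y)\le t(y)$, and we put
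$$\hat v(y)=\begin{cases}d(y)&\text{if $y$ settles,}\\ v(y)&\text{otherwise.}\end{cases}$$
A game $G$ is *prompt* if for every scheme there are a function $v$ and a move $y\in e_G(\hat v)$ such that $y$ settles and $d(y)\le v(y')$ for all $y'\in Y$.

Think of $v(y)$ as the value of continuing after $y$. It is accepted if it exceeds the threshold $t(y)$, and otherwise the game ends with $d(y)$. Promptness says that the game can settle at a value no greater than any of the continuations on offer. The order belongs to the scheme and need not be anybody's preference. When $Y$ is finite, promptness is a finite check.

Prompt games are solvable, since the scheme with $d=q$ and $t$ constantly $\max R$ has $\hat v=q$ for all $v$. The player of the introduction is solvable but not prompt: take $0<1$, $d(\mathsf{stop})=t(\mathsf{stop})=1$ and $d(\mathsf{go})=t(\mathsf{go})=0$. Every failure of promptness leads to a similar paradox.

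**Proposition 4.** *If $(G;M)_\omega$ is solvable, then $G$ is prompt.*

*Proof.* Suppose that promptness fails for the scheme $(\le,d,t)$. For each $y$, choose a linear order $\prec_y$ in which the elements above $d(y)$ are exactly those $r$ with $r>t(y)$. This is possible because $d(y)\le t(y)$.

Call a round *terminal* if $G$ plays $y$ in it and $M_{\prec_y}$ plays $\mathsf{stop}$. Let $k$ return $d(y)$ for the move $y$ of the first terminal round, and $\min R$ if there is none. Suppose that $\sigma$ is an equilibrium against $k$, and put $w(h)=k(\pi_\sigma(h))$. Call a finite sequence of rounds *live* if none of them is terminal. Let $j$ be the least value of $w$ on live histories, and let $h$ be any live history with $w(h)=j$.

For each $y$, follow $\sigma$ after $h$ and $y$ until $M_{\prec_y}$ moves. Stopping yields $d(y)$. Going on, and then following $\sigma$, yields the value of a live history. Call that value $v(y)$, so that $v(y)\ge j$. By Definition 2 the maximiser obtains the $\prec_y$-greater of the two values, which is $\hat v(y)$. Hence the move $y_0$ that $G$ plays at $h$ lies in $e_G(\hat v)$, and $\hat v(y_0)=j$.

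If $y_0$ settled, we would have $d(y_0)=j\le v(y')$ for all $y'$, contrary to the choice of scheme. So $j=v(y_0)>t(y_0)$, and $M_{\prec_{y_0}}$ strictly prefers to go on. The next history is therefore live, again with value $j$. By induction the play from $h$ has no terminal round, so $j=\min R$. This contradicts $j>t(y_0)$. ∎

The next criterion supplies most examples. Write $q[B:=r]$ for $q$ with its values on $B$ replaced by $r$.

**Proposition 5.** *Let $G$ be solvable. Suppose that whenever $y\in e_G(q)$ and $B\subseteq Y\setminus\{y\}$, some move outside $B$ lies in $e_G(q[B:=q(y)])$. Then $G$ is prompt.*

*Proof.* Fix a scheme. For $j\in R$ put $B_j=\{y\mid j>t(y)\}$ and $q_j=d[B_j:=j]$. Thus $q_j=\hat v$ for the constant function $v=j$.

Let $j$ be greatest such that $e_G(q_j)\not\subseteq B_j$. Such a $j$ exists because $B_{\min R}=\emptyset$. Take $y\in e_G(q_j)\setminus B_j$ and put $r=d(y)=q_j(y)$.

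Suppose $r>j$. Then $B_j\subseteq B_r$, so $q_r=q_j[B_r:=r]$. Also $y\notin B_r$, since $r\le t(y)$. The hypothesis gives $e_G(q_r)\not\subseteq B_r$, contradicting the choice of $j$. Hence $r\le j$, and the constant function $j$ and the move $y$ satisfy Definition 3. ∎

**Example 6.** The following games are prompt.

(i) *Solvable closed games* (cf. Hedges, 2016). These are the solvable games in which $y'\in e_G(q)$ and $q(y)=q(y')$ imply $y\in e_G(q)$. To check Proposition 5, take any equilibrium move against $q[B:=q(y)]$. If it lies in $B$, it ties with $y$, so $y$ is an equilibrium move as well. In particular, maximisers are prompt.

(ii) *Solvable Nash games.* Here $\Sigma=\prod_i\Sigma_i$ and each player has an irreflexive preference relation on $R$. The set $E\,q$ consists of the pure Nash equilibria for the outcome function $q\circ P$. An equilibrium that plays $y$ remains one when other values of $q$ are changed to $q(y)$, so Proposition 5 applies. This property is an instance of the monotonicity of Maskin (1999).

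(iii) *A parity player.* Let $R=\{0,1\}$ and $Y=\Sigma=\{1,2,3\}$. The only equilibrium against $q$ is the least $y$ with $q(y)=q(1)\oplus q(2)\oplus q(3)$. By symmetry we may assume that the scheme has $0<1$. If $t$ is constantly 1, take $v$ constantly 1. Otherwise some coordinate of $\hat v$ can be chosen freely, so we can make the parity 0. The selected move then settles with value 0. This game fails the hypothesis of Proposition 5 at $q=(1,1,0)$ and $B=\{1,2\}$.

## 4. Solving Game Trees

Nested iterations have plays of transfinite length, so we work with trees of arbitrary ordinal height. We shall show that an unsolvable tree gives rise to another with fewer utilities, and that this reduction preserves promptness.

### 4.1. Choices and traps

The reduction produces positions at which the game can end at once, so we allow these from the start. Let $A$ be a finite non-empty set.

**Definition 7.** A *choice over $A$*, with a non-empty set $B$ of moves, is a function $e:A^B\to\mathcal P(B\sqcup A)$. Elements of $B\sqcup A$ are *options*, and those in $A$ are *exits*. We put $q[z]=q(z)$ for a move $z$ and $q[z]=z$ for an exit $z$. The choice is *total* if no $e(q)$ is empty.

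Schemes on $B$ over $A$ are as in Definition 3, and exits always count as settling. The choice is *prompt* if for every scheme there are $v\in A^B$ and a settling option $z\in e(\hat v)$ with $\hat v[z]\le v(y)$ for all $y\in B$.

Thus $G$ is prompt iff $e_G$ is. As before, prompt choices are total.

**Definition 8.** A *trap* for $e$ consists of a non-empty set $B'\subseteq B$, a function $\ell:B\setminus B'\to A$ and a non-empty set $C\subsetneq A$ such that
$$e(q)\subseteq B'\quad\text{whenever $q$ extends $\ell$ and }q(B')\subseteq C.$$

Put $D=A\setminus C$. A *variant* of $p\in D^{B'}$ is a function $q\in A^B$ that extends $\ell$ and has $q(y)\in C\cup\{p(y)\}$ for all $y\in B'$. The *derived choice* $e'$ is over $D$ and has moves $B'$. The set $e'(p)$ consists of

- the moves $y\in B'$ such that $y\in e(q)$ and $q(y)=p(y)$ for some variant $q$ of $p$, and
- the exits $r\in D$ such that $r=q[z]$ for some variant $q$ of $p$ and some $z\in e(q)\setminus B'$.

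**Lemma 9.** *A choice derived from a prompt choice is prompt.*

*Proof.* Take a scheme on $B'$ over $D$. Extend its order to $A$ by placing $C$ above $D$. Outside $B'$, put $d=\ell$ and $t=\max A$. Since $e$ is prompt, there are $v\in A^B$ and a settling option $z\in e(\hat v)$ whose value $r=\hat v[z]$ is at most every $v(y)$.

The function $\hat v$ extends $\ell$, and a move $y\in B'$ with $v(y)\in C$ does not settle. If $r\in C$, then all values of $v$ lie in $C$. The trap then gives $z\in B'$, so $z$ does not settle, a contradiction. Hence $r\in D$.

Define $u\in D^{B'}$ by $u(y)=v(y)$ if $v(y)\in D$, and $u(y)=r$ otherwise. Then $r\le u(y)$ for all $y$, and $\hat v$ is a variant of $\hat u$. If $z\in B'$, then $v(z)\le t(z)\in D$, so $u(z)=v(z)$. In that case $z\in e'(\hat u)$ and $z$ settles with value $r$. If $z\notin B'$, then the exit $r$ lies in $e'(\hat u)$. Either way, $u$ satisfies Definition 7. ∎

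### 4.2. Elimination of utilities

A *tree* is a set $T$ of sequences of ordinal length, ordered by the prefix relation $\sqsubseteq$. It must have a least element (the root), contain every sequence between the root and a node, and be closed under unions of non-empty chains. Maximal nodes are *leaves* and the others are *inner*. For inner $h$ put $B_h=\{y\mid hy\in T\}$.

**Definition 10.** A *game tree over $A$* is a tree with a utility $k(h)\in A$ at each leaf, and a choice $e_h$ over $A$ with moves $B_h$ at each inner node. A *strategy* $s$ picks an option at every inner node. Following $s$ from $h$, and taking unions at limit stages, we reach an exit or a leaf. Its utility is denoted $w_s(h)$. We call $s$ a *solution* if
$$s(h)\in e_h(\lambda y.\,w_s(hy))\quad\text{for all inner }h.$$

Fix a game tree, and let $S:T\to\mathcal PA$ and $r\in A$. An option $z$ at $h$ is *$(S,r)$-justified* if there is $q\in\prod_{y\in B_h}S(hy)$ with $z\in e_h(q)$ and $q[z]=r$.

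An *$(S,r)$-path from $h$* leads from $h$ to some $g\sqsupseteq h$ using only $(S,r)$-justified moves. At its end, either $g$ is a leaf with $k(g)=r$, or the exit $r$ is $(S,r)$-justified at $g$. Put
$$\Psi(S)(h)=\{r\mid\text{there is an $(S,r)$-path from }h\}.$$
The operator $\Psi$ is monotone. We therefore obtain a decreasing sequence by setting $S_0(h)=A$ and $S_{\alpha+1}=\Psi(S_\alpha)$, and taking pointwise intersections at limits.

**Lemma 11.** *If $S_\alpha(h)\neq\emptyset$ for all $\alpha$ and $h$, then the game tree has a solution.*

*Proof.* The sequence stabilises at some $S=\Psi(S)$. By recursion on length, we give each node $h$ a value $r(h)$ and an $(S,r(h))$-path from $h$. For inner $h$, we let $s(h)$ be the first option on this path and fix a function $q_h$ that justifies it.

If $h$ lies on the path of an earlier node, it inherits that node's value and the rest of its path. This is unambiguous, since all such earlier nodes have inherited from the earliest of them. Otherwise put $r(h)=q_g(y)$ if $h=gy$ with $g\in T$. If $h$ is the root or has limit length, take any $r(h)\in S(h)$. In these cases $r(h)\in S(h)=\Psi(S)(h)$, so a path can be chosen.

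Following $s$ from $h$ traces the path of $h$, so $w_s=r$. Moreover $r(hy)=q_h(y)$ for every $y\in B_h$. For $y=s(h)$ both sides equal $r(h)$, and for other $y$ the equation holds by construction. Hence $s$ is a solution. ∎

### 4.3. Proof of existence

The next lemma is the key step.

**Lemma 12.** *Suppose that a game tree over $A$ has total choices and no solution. Then there are*

- *a non-empty set $C\subsetneq A$,*
- *a tree $U\subseteq T$ whose root is inner and whose leaves have limit length,*
- *for each inner node $h$ of $U$, a trap $(B'_h,\ell_h,C)$ for $e_h$ with $B'_h=\{y\mid hy\in U\}$, and*
- *utilities $k'(h)\in A\setminus C$ at the leaves of $U$,*

*such that, in the game tree $(U,(e'_h),k')$ over $A\setminus C$, no subtree rooted at an inner node has a solution.*

*Proof.* By Lemma 11 there is a first stage at which some set becomes empty. Since $A$ is finite, this stage is a successor $\alpha+1$. Write $S=S_\alpha$, which is everywhere non-empty. Call $h$ *dead* if $S_{\alpha+1}(h)=\emptyset$. Leaves of $T$ are not dead. Choose a dead node $u$ for which $C=S(u)$ has least size.

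We use the following observation.

> (∗) Suppose that $h\sqsubseteq g$ and all moves from $h$ to $g$ are $(S,r)$-justified. If $\beta\le\alpha+1$ and $r\in S_\beta(g)$, then $r\in S_\beta(h)$.

For $\beta=\gamma+1$, prefix these moves to an $(S_\gamma,r)$-path from $g$, using $S\subseteq S_\gamma$. The case $\beta=0$ is trivial, and limit stages follow by induction.

*Construction of $U$.* We define *core* nodes recursively.

- The node $u$ is core.
- If $h$ is core, then $hy$ is core iff $y$ is $(S,r)$-justified for every $r\in S(hy)$.
- Let $h\sqsupset u$ have limit length, and suppose that all $g$ with $u\sqsubseteq g\sqsubset h$ are core. Then $h$ is core if $S(h)\subseteq C$. Otherwise call $h$ a *boundary* node and choose $k'(h)\in S(h)\setminus C$.

Let $U$ consist of the core and boundary nodes.

We claim that every core node $h$ is dead, that $S(h)=C$, and that all moves from $u$ to $h$ are $(S,r)$-justified for every $r\in C$. We argue by induction on length.

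For a core successor $hy$, observation (∗) gives $S(hy)\subseteq S(h)=C$ and $S_{\alpha+1}(hy)\subseteq S_{\alpha+1}(h)=\emptyset$. So $hy$ is dead, and $S(hy)=C$ by minimality. The move $y$ is then $(S,r)$-justified for all $r\in C$.

For a core node $h\sqsupset u$ of limit length, the assertion about moves follows from the induction hypothesis. Since $S_{\alpha+1}(h)\subseteq S(h)\subseteq C$, observation (∗) gives $S_{\alpha+1}(h)\subseteq S_{\alpha+1}(u)=\emptyset$. Minimality again gives $S(h)=C$. This proves the claim.

*The traps.* Let $h$ be core, and let $B'_h$ be the set of moves to core successors. For each other move $y$, choose $\ell_h(y)\in S(hy)$ such that $y$ is not $(S,\ell_h(y))$-justified.

Suppose that $q$ extends $\ell_h$ and $q(B'_h)\subseteq C$. By the claim, $q\in\prod_yS(hy)$. The set $e_h(q)$ contains no move outside $B'_h$, by the choice of $\ell_h$. It contains no exit, because $h$ is dead. Hence $e_h(q)\subseteq B'_h$, and totality gives $B'_h\neq\emptyset$.

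It follows that $U$ is a tree whose leaves are exactly the boundary nodes. By Zorn's lemma it has a leaf, so $C\neq A$. Thus each $(B'_h,\ell_h,C)$ is a trap.

*No subtree has a solution.* Suppose that $s$ solves the subtree of $(U,(e'_h),k')$ rooted at a core node $u'$. We show by induction on $\beta\le\alpha$ that $w_s(h)\in S_\beta(h)$ for every node $h$ of this subtree. Only the case $\beta=\gamma+1$ needs an argument.

At an inner node $g$ of the subtree, every variant of $\lambda y.\,w_s(gy)$ lies in $\prod_yS_\gamma(gy)$. Indeed, the values $w_s(gy)$ are covered by the induction hypothesis. The values taken from $C$ or from $\ell_g$ lie in $S(gy)\subseteq S_\gamma(gy)$.

Now put $r=w_s(h)$ and follow $s$ from $h$. By Definition 8, every move made is $(S_\gamma,r)$-justified in the original game tree. The play ends in one of three ways.

1. It reaches a boundary node $g$. Then $r=k'(g)\in S(g)$.
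2. It exits at $g$, and the exit arises from a move $z\notin B'_g$ of $e_g$. Then $z$ is $(S_\gamma,r)$-justified and $r=\ell_g(z)\in S(gz)$.
3. It exits at $g$, and the exit arises from an exit of $e_g$. Then the exit $r$ is $(S_\gamma,r)$-justified at $g$.

In the third case we already have an $(S_\gamma,r)$-path from $h$. In the first two we can complete one from $g$ or $gz$, because $S\subseteq S_\beta=\Psi(S_\gamma)$. So $r\in S_\beta(h)$, which completes the induction.

Taking $\beta=\alpha$ gives $w_s(u')\in S(u')=C$. But $w_s$ takes its values in $A\setminus C$, a contradiction. ∎

We can now prove the main result of this section.

**Theorem 13.** *Every game tree over a finite set, all of whose choices are prompt, has a solution.*

*Proof.* Take a counterexample with $|A|$ least. Lemma 12 gives a game tree with no solution over the smaller non-empty set $A\setminus C$. Its choices are prompt by Lemma 9, a contradiction. ∎

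## 5. The Largest Iterable Class

### 5.1. The characterisation

Let $K$ be built from some basic games by conditioned composition and iteration. We associate with it a sequence $(G_\xi)_{\xi<\theta}$ of basic games. A basic game gives a sequence of length one, composition concatenates sequences, and iteration concatenates $\omega$ copies. The moves of $K$ are then canonically the elements of $\prod_{\xi<\theta}Y_{G_\xi}$.

Let $T_K$ be the tree of their prefixes, with the choice $e_{G_\xi}$ at nodes of length $\xi<\theta$. Any $k:Y_K\to R$ makes $T_K$ a game tree. The following lemma is proved in the appendix by structural induction.

**Lemma 14.** *If $s$ solves $T_K$ for $k$, then there is $\sigma\in E_K\,k$ such that $P_K\sigma$ is the leaf that $s$ reaches from the root.*

**Theorem 15.** *Let $R$ be finite. For a game $G$, the following are equivalent.*

1. *$G$ is prompt.*
2. *Every game built from $G$ and prompt games by conditioned composition and iteration is solvable.*
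3. *$(G;M)_\omega$ is solvable.*

*The prompt games are closed under conditioned composition and iteration. They form the largest class of solvable games that contains the maximisers and is closed under these operations.*

*Proof.* Theorem 13 and Lemma 14 show that any game built from prompt games is solvable, so 1 implies 2. Maximisers are prompt, so 2 implies 3. By Proposition 4, 3 implies 1.

If $K$ is built from prompt games, then so is $(K;M)_\omega$. That game is therefore solvable, and $K$ is prompt. This proves closure.

Finally, take any class of solvable games that contains the maximisers and is closed under both operations. With each $G$ it contains $(G;M)_\omega$, so all its members are prompt. ∎

### 5.2. Quantifiers and subgame perfection

A quantifier $\varphi:(Y\to R)\to\mathcal PR$ is *attainable* if $\varphi(q)$ meets the image of $q$ for every $q$. The first consequence provides optimal strategies in the sense of Escardó and Oliva (2011) with no assumption of continuity.

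**Corollary 16.** *Let $R$ be finite, and let $\varphi_n$ be an attainable quantifier on $Y_n$ for each $n\in\mathbb N$. For every $k:\prod_nY_n\to R$ there is a strategy $s$ such that $w_s(h)\in\varphi_{|h|}(\lambda y.\,w_s(hy))$ at every finite history $h$.*

*Proof.* The choices $e_n(q)=\{y\mid q(y)\in\varphi_n(q)\}$ are prompt by Example 6(i). Apply Theorem 13. ∎

The second consequence concerns arbitrary deviations, including infinite ones. A *game form* is a map $P:\prod_{i\in I}\Sigma_i\to Y$. In its infinite repetition, players observe the past moves in $Y$. A profile is a *subgame-perfect $\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$ by deviating, after any history. We give $Y$ the discrete topology and $Y^\omega$ the product topology.

**Corollary 17.** *For a game form with finitely many players, the following are equivalent.*

1. *It is Nash-solvable: it has a pure Nash equilibrium for every $q:Y\to\mathbb R^I$ of finite range.*
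2. *Its infinite repetition has a pure subgame-perfect $\varepsilon$-equilibrium for every $\varepsilon>0$ and all bounded lower semicontinuous payoffs $k_i:Y^\omega\to\mathbb R$.*

*Proof.* Assume 2. Apply it to the payoff that evaluates $q$ at the first move, with $\varepsilon$ smaller than every non-zero difference of payoffs. The profile played in the first round is a Nash equilibrium for $q$.

Assume 1. We use the rounding argument of Flesch et al. (2010). The functions $k'_i=\varepsilon\lceil k_i/\varepsilon\rceil$ are lower semicontinuous, have finite range, and satisfy $k_i\le k'_i<k_i+\varepsilon$. Let $R$ be the range of $k'$. By Example 6(ii) and Theorem 15, some $\sigma$ satisfies (1) for $k'$.

Suppose that player $i$ deviates after $h$ and produces the play $x$. By (1), the number $k'_i(\pi_\sigma(g))$ does not increase as $g$ runs along $x$ from $h$. Lower semicontinuity and finite range give a prefix $g\sqsupseteq h$ of $x$ such that $k'_i\ge k'_i(x)$ on all plays extending $g$. Hence
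$$k'_i(x)\le k'_i(\pi_\sigma(g))\le k'_i(\pi_\sigma(h)).$$
The deviation therefore gains less than $\varepsilon$ under $k_i$. ∎

## 6. Iterating a Single Game

Theorem 15 concerns games that are to be combined with other players. On its own, a game may be iterated under weaker conditions. The appendix proves the following.

**Proposition 18.** *There is a game $G$ with three moves and three utilities such that $G_\omega$ is solvable but $G$ is not prompt.*

For this game, $G_\omega$ and $M_\omega$ are solvable while $(G;M)_\omega$ is not. So having a solvable iteration is not a compositional property. We show that it is nevertheless decidable, although it quantifies over all functions $Y^\omega\to R$.

**Fact 19** (Rabin, 1969, 1972). *For finite $Y$, the monadic second-order theory of $Y^*$ with its successor functions is decidable. Every satisfiable formula with free set variables is satisfied by regular sets.*

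Call $k:Y^\omega\to R$ *$\omega$-regular* if each set $k^{-1}(r)$ is $\omega$-regular.

**Theorem 20.** *Let $Y$ and $R$ be finite. Then $G_\omega$ is solvable iff it has an equilibrium against every $\omega$-regular utility function. This property is decidable from the table of $e_G$.*

*Proof.* By (1), $G_\omega$ has an equilibrium against $k$ iff the game tree $Y^*\cup Y^\omega$ with choices $e_G$ has a solution for $k$. Suppose that it has none, and form the sets $S_\alpha$ for $k$. By Lemma 11, some $S_\alpha(h)$ with $h\in Y^*$ is empty.

For $r\in R$, let $W_r$ be the set of streams $x$ with the following property:

> whenever $h$ is a finite prefix of $x$ and $r\in S_\alpha(h)\setminus S_{\alpha+1}(h)$, some move of $x$ after $h$ is not $(S_\alpha,r)$-justified.

For each $h$ there is at most one such $\alpha$, and the resulting condition on $x$ is open. So $W_r$ is a $G_\delta$ set. By the definition of $\Psi$, every $x$ lies in $W_{k(x)}$.

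We claim that there is no solution for any $k'$ such that $x\in W_{k'(x)}$ for all $x$. Suppose that $s$ is one. We show by induction on $\alpha$ that $w_s(h)\in S_\alpha(h)$ for all $h\in Y^*$, which is a contradiction. Only successor stages need an argument.

Assume the statement for $\alpha$. Let $x$ be the play of $s$ from $h$, and put $r=w_s(h)=k'(x)$. Every move of $x$ after $h$ is $(S_\alpha,r)$-justified. Since $x\in W_r$ and $r\in S_\alpha(h)$, it follows that $r\in S_{\alpha+1}(h)$. This proves the claim.

Write $W_r=\bigcap_nO_n$ with the $O_n$ open and decreasing. Let $X_r$ consist of the words $h$ that, for some $n$, are prefix-minimal subject to $|h|\ge n$ and $hY^\omega\subseteq O_n$. Then $x\in W_r$ iff $x$ has infinitely many prefixes in $X_r$. Fix an enumeration of $R$. By the claim, the family $X=(X_r)_{r\in R}$ satisfies:

> (†) Every stream $x$ has infinitely many prefixes in some $X_r$, and there is no solution for the function $k_X$ that returns the first such $r$.

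Conversely, any family satisfying (†) shows that $G_\omega$ is not solvable.

Statement (†) is expressed by a monadic second-order formula computable from $e_G$. Streams are coded by their sets of prefixes, and a strategy $s$ and its value function $w$ by finite partitions of $Y^*$. To say that these form a solution, we require two things at each $h$: that $s(h)\in e_G(\lambda y.\,w(hy))$, and that the branch following $s$ from $h$ has $k_X$-value $w(h)$.

By Fact 19 it is decidable whether (†) is satisfiable. If it is, then it is satisfied by regular sets $X_r$, and for these $k_X$ is $\omega$-regular. ∎

## 7. Conclusions and Future Work

With finitely many utilities, promptness is exactly what a game needs in order to be composed and iterated alongside maximising players without losing its equilibria. The condition concerns one game and one round, yet games that satisfy it separately can be combined freely, at any ordinal length and against any utility function.

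Several questions remain. First, our existence proof is non-constructive, and we have not studied the memory that equilibria require. Secondly, we have not determined the complexity of deciding promptness or of the problem in Theorem 20. Thirdly, the monoidal product does not preserve solvability, as Matching Pennies shows, and beyond Example 6(ii) one would like to know which solvable products of prompt games are prompt. Finally, the probabilistic open games of Ghani et al. (2020) have convex sets of utilities, so our induction on the number of utilities does not apply to them.

## Appendix A. Omitted Proofs

*Proof of Lemma 14.* We use induction on the construction of $K$. For a basic game, the statement is the definition of $e_K$.

Let $K=G;H$. For each $y\in Y_G$, the restriction of $s$ above $y$ solves $T_H$ for $k(y,-)$. The induction hypothesis gives $fy\in E_H(k(y,-))$ with the same play, so $w_s(y)=k(y,P_H(fy))$. The restriction of $s$ to $T_G$ solves that tree for $\lambda y.\,w_s(y)$. This gives $\sigma\in E_G(\lambda y.\,k(y,P_H(fy)))$ with the same play, and $(\sigma,f)$ is as required.

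Let $K=G_\omega$. For each $h\in Y_G^*$, the restriction of $s$ to the copy of $T_G$ rooted at $h$ solves that tree for $\lambda y.\,w_s(hy)$. Choose $\sigma h\in E_G(\lambda y.\,w_s(hy))$ with the same play in that copy. Then $\sigma$ and $s$ generate the same stream from every $h$, so $w_s(hy)=k(\pi_\sigma(hy))$. This is (1). ∎

*Proof of Proposition 18.* Let $R=\{a,b,c\}$, $Y=\Sigma=\{0,1,2\}$ and $P=\mathrm{id}$. Write utility functions as triples. Put $E\,q=Y$, with two exceptions:
$$E(a,c,b)=\{1\},\qquad E(c,c,b)=\{0\}.$$

Consider the scheme with $b<a<c$, $d=(a,c,b)$ and $t=(a,c,c)$. If $v(0)=c$, the only equilibrium move against $\hat v$ is 0, which does not settle. Otherwise it is 1, and $d(1)=c>v(0)$. So $G$ is not prompt.

Suppose that $G_\omega$ has no equilibrium against some $k$. Apply Lemma 12 to the tree $Y^*\cup Y^\omega$. The inner nodes of $U$ are its finite words. Call such a node *full* if $B'_h=Y$.

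At a node that is not full, every $q$ that extends $\ell_h$ and has $q(B'_h)\subseteq C$ is exceptional. Its equilibrium move is 0 or 1, has value $c$, and lies in $B'_h$. Hence $c\in C$. No exceptional triple has $b$ in position 0 or 1, and both have $b$ in position 2. It follows that $b\notin C$, $2\notin B'_h$ and $\ell_h(2)=b$. The triple that extends $\ell_h$ by $b$ is not exceptional, so it admits the move 2. Therefore $e'_h$ admits the exit $b$ against the constant function $b$.

Suppose first that every inner node of $U$ has an extension that is inner and not full. Take the exit $b$ at nodes that are not full, and at full nodes move towards a nearest node that is not full. All inner nodes then have value $b$. Since $E(b,b,b)=Y$, this strategy solves $U$.

Otherwise, some subtree rooted at an inner node has only full inner nodes. No function $p:Y\to R\setminus C$ equals $(a,c,b)$, so $0\in e'_h(p)$ throughout that subtree. Always playing 0 then solves it.

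Both cases contradict Lemma 12. ∎
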